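\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Optimal Uniformity of Sequential Sliced Designs with Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced design can be built one slice at a time, each slice minimizing the energy distance of the accumulated design. We analyse this construction on an arbitrary convex mixture region of dimension $d\ge2$ when the number of slices grows with the total run size $n$. If every slice has at least $n^{a}$ runs for some $a>4/5$, the full design has energy distance of order $n^{-1-1/d}$, the best possible for any $n$ points. For slices of equal size, however many, each slice is optimal up to a logarithmic factor, and the slices are of optimal order on average. In contrast, the hybrid criteria that were introduced to protect the slices give, with their recommended tuning, full designs that do not converge to the uniform distribution as slices of a fixed size are added.
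\end{abstract}

\section{Introduction}\label{sec1}

In a mixture experiment with process variables, each level combination receives its own subdesign, or slice. The slices and their union should all fill the mixture region. \citet{Xiong2025} measure this by the energy distance, following the support points of \citet{Mak2018}. One of their constructions, taken from \citet{Xiong2022}, adds slices one by one, so that the experiment can stop early. They argue that it improves the full design at the cost of the later slices, and they propose a hybrid criterion to balance the two. Their convergence theorems keep the number $K$ of slices fixed, give no rates, and do not cover the sequential construction. Yet $K$ grows exponentially with the number of process variables. The basic question is whether the full design and its slices really compete when $K$ is large.

The best energy distance attainable with $n$ points has order $n^{-1-1/d}$ \citep{Colasanto2026}. For constructions that never move an earlier point, the general theory gives only the Monte Carlo order $n^{-1}$, up to logarithms, whether points are added singly or in batches \citep{Bach2012,Teymur2021,Pronzato2023}. On spheres, \citet{Bilyk2023} prove this order and observe a faster one numerically. On the circle, \citet{Denktas2026} proves the optimal order. We know of no corresponding result for a region with boundary in dimension $d\ge2$, and every mixture region has a boundary.

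This paper obtains three results, valid on every convex region with no smoothness assumption on its boundary:
(1) the sequential construction gives a full design of optimal order for polynomially many slices, whereas independent slices lose a factor $K^{1/d}$;
(2) equal slices deteriorate at most logarithmically, and not at all in order on average;
(3) the recommended hybrid tuning leaves a bias in the full design that no number of slices removes.
The first is the main result.

Section 2 recalls the criterion and the constructions. Section 3 states the results and explains the method, and Section 4 lists open questions. Complete proofs follow in the supplementary material.

\section{Preliminary}

\subsection{Mixture regions and energy distance}

A mixture region with linear constraints is a convex polytope. We identify its affine hull isometrically with $\R^d$, so $d=p-1$ for $p$ components without further equality constraints. More generally, let $\X\subset\R^d$, $d\ge2$, be any compact convex set with nonempty interior, and let $F$ be the uniform distribution on $\X$. Distributions are identified with measures, and $F_{\cP}$ is the empirical distribution of a point set $\cP$.

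\begin{definition}
The energy distance between probability measures $F_1,F_2$ on $\X$ is $E(F_1,F_2)=\|F_1-F_2\|_\X^2$, where, for a signed measure $\tau$ of total mass zero,
\[
\|\tau\|_\X^2=-\iint|x-y|\,d\tau(x)\,d\tau(y).
\]
\end{definition}

\begin{lemma}[\citealp{Colasanto2026}, Theorem 1.1]\label{lem1}
There are $c,C>0$, depending on $\X$, such that for every $N\ge1$,
\[
cN^{-1-1/d}\le\min_{|\cP|=N}E(F,F_{\cP})\le CN^{-1-1/d}.
\]
\end{lemma}

The cited theorem covers large $N$. The remaining $N$ follow by compactness.

\subsection{Sequential and hybrid constructions}

Write $\cP_n=\bigcup_{k=1}^K\cP_{n_k}$, where the $k$th slice has $n_k$ points and $n=\sum_kn_k$. Let $\cP_{n_c}$ be the union of the first $k-1$ slices. The sequential construction chooses $\cP_{n_k}\subset\X$ to minimize
\begin{equation}\label{seq}
E(F,F_{\cP_{n_k}})-\lambda_k\frac{n_c}{n_c+n_k}E(F_{\cP_{n_c}},F_{\cP_{n_k}}).
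\end{equation}
The unmodified construction has $\lambda_k=1$. It is equivalent to minimizing the energy distance of $\cP_{n_c}\cup\cP_{n_k}$. Our upper bounds need only the following consequence.

\begin{definition}
A sliced design is sequentially stable if, for every $k$, replacing one point of the $k$th slice by another point of $\X$ cannot lower the energy distance between $F$ and the union of the first $k$ slices.
\end{definition}

The one-shot hybrid construction minimizes, over all slices jointly,
\begin{equation}\label{hyb}
E^\lambda=\lambda E(F,F_{\cP_n})+(1-\lambda)\sum_{k=1}^K\frac{n_k}{n}E(F,F_{\cP_{n_k}}).
\end{equation}
\citet{Xiong2025} recommend $\lambda=1/2$ in \eqref{hyb}, and $\lambda_k=(n_c+n_k)/(2n_c)$ in \eqref{seq} for $k\ge2$.

\section{Uniformity of sliced designs with many slices}

Put $m=\min_kn_k$ and $\cL=1+\log(n/m)$.

\subsection{The full design}

\begin{theorem}\label{thm1}
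For every $q<5/4$ there is $C=C(\X,q)$ such that every sequentially stable design satisfies
\[
E(F,F_{\cP_n})\le C\big(n^{-1-1/d}+n^{-1}m^{-q/d}\cL^3\big).
\]
In particular, if $a>4/5$ and all $n_k\ge n^a$, then
\[
c(\X)\,n^{-1-1/d}\le E(F,F_{\cP_n})\le C(\X,a)\,n^{-1-1/d}.
\]
\end{theorem}

The run sizes may be unequal and may come in any order. The hypotheses pass to the first $k$ slices, so the design has optimal order whenever the experiment is stopped.

Theorem \ref{thm1} does not follow from the quality of the individual slices. If $K$ slices of size $m$ are generated independently by the same randomized method, expanding the square and using Lemma \ref{lem1} gives
\[
\mathbb E\,E(F,F_{\cP_n})\ge K^{-1}\mathbb E\,E(F,F_{\cP_{n_1}})\ge cK^{1/d}n^{-1-1/d}.
\]
Thus successive slices must cancel each other's errors at scales far below their own spacing.

\subsection{The slices}

\begin{theorem}\label{thm2}
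There is $C=C(\X)$ such that every sequentially stable design satisfies
\[
n^2E(F,F_{\cP_n})+\sum_{k=1}^Kn_k^2E(F,F_{\cP_{n_k}})\le C\sum_{k=1}^Kn_k^{1-1/d}.
\]
Moreover, any union $\cP$ of consecutive slices satisfies $E(F,F_\cP)\le C|\cP|^{-1}m^{-1/d}\cL$. In particular, if all $n_k=m$, then
\[
\frac1K\sum_{k=1}^KE(F,F_{\cP_{n_k}})\le Cm^{-1-1/d},\qquad
E(F,F_{\cP_{n_k}})\le Cm^{-1-1/d}(1+\log k).
\]
\end{theorem}

\subsection{The hybrid criterion}

By Theorem \ref{thm2}, the unmodified sequential design converges to $F$ whenever $n\to\infty$. The hybrid designs need not.

\begin{theorem}\label{thm3}
Suppose that all $n_k=m$.

$(i)$ For every $K$ and $\lambda\in[0,1]$, every stationary point of \eqref{hyb}, meaning that all feasible directional derivatives are nonnegative, satisfies
\[
E(F,F_{\cP_n})\ge c(\X)(1-\lambda)^2m^{-2-2/d}.
\]

$(ii)$ If the slices minimize \eqref{seq} with $\lambda_k=(n_c+n_k)/(2n_c)$ and $m$ is fixed, then $F_{\cP_n}$ does not converge in distribution to $F$ as $K\to\infty$.
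\end{theorem}

This is consistent with the convergence theorems of \citet{Xiong2025}, in which $K$ is fixed.

\begin{remark}
The proof of Theorem \ref{thm1} has two parts. New points nearly minimize the potential of the current error, which gives local energy inequalities at every scale of the interior. These inequalities fail at the boundary. We therefore cut off a boundary layer, bound its energy separately, and show that the interior argument tolerates the cut.

Some devices are borrowed. The averaging step in Theorem \ref{thm2} is the last-iterate argument of \citet{Shamir2013}. The dyadic summation in Lemma \ref{lem2} goes back to \citet{Young1936}. Passing localized energy bounds between scales is familiar from local laws for Coulomb gases \citep{Armstrong2021}.
\end{remark}

\section{Summary and future research directions}

On any convex mixture region, the unmodified sequential construction with up to $n^{1/5-\eps}$ equal slices gives a full design of optimal order, and slices of optimal order on average. No balancing parameter is needed for this. The results concern orders of magnitude, so the hybrid criterion may still improve constants in small experiments.

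Three questions remain open. We do not know whether Theorem \ref{thm1} needs any lower bound on the run sizes, since the exponent $4/5$ comes from our treatment of the boundary. We do not know whether the logarithm in Theorem \ref{thm2} is necessary. Finally, sequential stability is stronger than the stationarity guaranteed by a Majorization-Minimization iteration, and our upper bounds do not cover arbitrary stationary points.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs of technical results}

After translating and scaling, assume $0\in\X\subset B(0,1/16)$, and regard $\X$ as a subset of $\T=\R^d/\mathbb Z^d$. Objects on $\T$ are identified with periodic objects on $\R^d$. The symbol $\lesssim$ hides constants depending only on $\X$, $d$ and the fixed parameters of the statement being proved.

Put $s=(d+1)/2$. Away from the origin, the Fourier transform of $-|x|$ is $c_d|\xi|^{-2s}$, and $\|\tau\|_\X^2=c_d\int|\hat\tau|^2|\xi|^{-2s}d\xi$ \citep{Szekely2013}. Let $\Lambda$ be the Fourier multiplier $|\xi|^{2s}/c_d$. Off the diagonal, its kernel is a constant multiple of $|x-y|^{-2d-1}$, periodized in the case of $\T$.

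Define $G$ on $\T$ by $\hat G(0)=0$ and $\hat G(\xi)=c_d|\xi|^{-2s}$ otherwise. Let $H$ be the Hilbert space of real mean-zero distributions on $\T$ with inner product $(\sigma,\sigma')=\langle\sigma,G*\sigma'\rangle$ and norm $\|\cdot\|$. Write $[w]=\|\Lambda^{1/2}w\|_{L^2(\T)}$.

The kernels of $\Lambda$ on $\R^d$ and on $\T$ differ by a bounded function for $|x-y|\le1/4$. Hence, by Cauchy--Schwarz, for $\tau$ of mass zero on $\X$ and $w$ supported in $B(0,1/8)$,
\begin{equation}\label{dual}
|\langle\tau,w\rangle|\le\|\tau\|_\X\big([w]+C\|w\|_1\big).
\end{equation}
Using a fixed cutoff, this gives $\|\tau\|\lesssim\|\tau\|_\X$. Fix a periodic function $\Gamma$ that equals $-|x|$ for $|x|\le1/4$ and is smooth off $\mathbb Z^d$. By Poisson summation, $G-\Gamma$ is smooth. Thus $[\Gamma*\tau]+\|\Gamma*\tau\|_\infty\lesssim\|\tau\|_\X$.

\subsection*{Proof of Theorem \ref{thm2}}

Put
\[
\nu_k=n_kF_{\cP_{n_k}},\quad\Delta_k=\nu_k-n_kF,\quad\sigma_k=\sum_{i\le k}\Delta_i,\quad U_k=\Gamma*\sigma_k,\quad\ell=m^{-1/d}.
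\]
Moving a point $y$ of the $k$th slice to $x\in\X$ changes $\|\sigma_k\|_\X^2$ by $2\{U_k(x)-U_k(y)+|x-y|\}$. By stability, this is nonnegative. For $k\ge1$ define
\[
b_k(x)=\min_{y\in\X}\{U_k(y)+\dist_\T(x,y)\},\qquad g_k=U_k-b_k,\qquad\bar g_k=\int g_k\,dF,
\]
and set $b_0=g_0=0$ and $\bar g_0=0$. Then $b_k$ is $1$-Lipschitz, $g_k\ge0$ on $\X$, and $g_k=0$ on the $k$th slice.

Let $0\le j<k$. Mollifying at scale $\rho=n_k^{-1/d}$ gives
\[
|\langle\Delta_k,b_k-b_j\rangle|\le Cn_k\rho+C\rho^{1-s}\|\Delta_k\|_\X\le C'n_k^{1-1/d}+\tfrac14\|\Delta_k\|_\X^2 .
\]
Also $\langle\Delta_k,g_k-g_j\rangle\le n_k(\bar g_j-\bar g_k)$, and
\[
\|\sigma_k-\sigma_j\|_\X^2-\|\sigma_{k-1}-\sigma_j\|_\X^2=2\langle\Delta_k,U_k-U_j\rangle-\|\Delta_k\|_\X^2 .
\]
Summation yields
\begin{equation}\label{block}
\|\sigma_k-\sigma_j\|_\X^2+\frac12\sum_{i=j+1}^k\|\Delta_i\|_\X^2\le\sum_{i=j+1}^kn_i\big(2\bar g_j-2\bar g_i+Cn_i^{-1/d}\big).
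\end{equation}
The case $j=0$ is the first assertion.

Now fix $k$, and put $N_j=\sum_{i=j+1}^kn_i$ and $A_j=N_j^{-1}\sum_{i=j+1}^kn_i\bar g_i$. By \eqref{block}, $A_j\le\bar g_j+C\ell$. Hence, for $1\le j<k$,
\[
A_j-A_{j-1}=\frac{n_j}{N_{j-1}}(A_j-\bar g_j)\le C\ell\log\frac{N_{j-1}}{N_j}.
\]
Since $A_{k-1}=\bar g_k$ and $A_0\le C\ell$, summing and returning to \eqref{block} gives
\begin{equation}\label{last}
\bar g_k\lesssim\ell\cL,\qquad\|\sigma_k-\sigma_j\|_\X^2\lesssim\ell\cL\sum_{i=j+1}^kn_i .
\end{equation}
This is the second assertion. Applying it to the first $k$ slices gives the bound for the $k$th slice. \qed

\subsection*{A stability estimate for the interior}

The following proposition allows for the errors created by cutting off the boundary layer. Its notation is independent of the preceding proof.

\begin{proposition}\label{prop1}
Fix $C_0\ge1$ and $c_0\in(0,1]$. Let $\sigma_0=0$ and $\sigma_1,\dots,\sigma_K\in H$ satisfy
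\[
\sigma_k-\sigma_{k-1}=\nu_k-n_k\,dx+f_k,
\]
where $\nu_k$ is a nonnegative measure on $\T$ of mass $n_k>0$ and $f_k\in H$. Put
\[
n=\sum_kn_k,\qquad u_k=G*\sigma_k,\qquad e_k(y)=\max_x\{u_k(y)-u_k(x)-C_0|x-y|\}.
\]
Let $n^{-1/d}\le h\le1$ and $D=nh^{1+c_0}$. Suppose that, for every $j\le K$ and every $1$-Lipschitz map $\Phi:H\to H$ with $\Phi(0)=0$,
\begin{equation}\label{errors}
\sum_k\int e_k\,d\nu_k\le D,\qquad\Big\|\sum_{k\le j}f_k\Big\|^2\le D,\qquad\Big|\sum_{k\le j}(f_k,\Phi(\sigma_k))\Big|\le D.
\end{equation}
Then $\|\sigma_K\|^2\le C(d,C_0,c_0)\,nh$.
\end{proposition}

\noindent\textbf{Proof.}
\emph{Step 1. Notation and a global inequality.}
Let $\hat\phi$ be the self-convolution of a smooth radially decreasing bump that is positive exactly on $\{|\xi|<1/2\}$, normalized by $\hat\phi(0)=1$. Then $\phi\ge0$ is a Schwartz function, positive for $|x|\le1/2$. Its transform is radially nonincreasing and positive exactly on $\{|\xi|<1\}$, and $1-\hat\phi(\xi)\asymp\min(1,|\xi|^2)$.

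The scales $r,\rho$ are always powers of $2$, and $\phi_r=r^{-d}\phi(\cdot/r)$. Put $v_{k,r}=\phi_r*\sigma_k$, which vanishes for $r\ge1$, and
\[
o_{k,r}(y)=\int_{\R^d}|u_k(y+rz)-u_k(y)|\,\phi(z)\,dz .
\]
Define $\tilde o_{k,r}$ in the same way with $(1+|z|)^{-d-3}$ in place of $\phi$. Then $o_{k,r}\lesssim\tilde o_{k,r}\lesssim\sum_{i\ge0}8^{-i}o_{k,2^ir}$. The definition of $e_k$ gives
\begin{equation}\label{minp}
\phi_r*u_k(y)-u_k(y)\ge o_{k,r}(y)-Cr-2e_k(y).
\end{equation}

Fix a final stage $j$ and a memory length $T\in(0,\infty]$. Sums over $k$ now run over $k\le j$. Define
\[
\theta_{j+1}=1,\qquad\theta_k=\frac{\theta_{k+1}}{1+n_k/T},\qquad\pi_k=\frac{\theta_kn_k}{T}.
\]
Then $\sum\pi_k\le1$ and $\sum\theta_kn_k\le T_*:=\min(T,n)$. For any sequence with $a_0=0$,
\begin{equation}\label{abel}
\sum\theta_k(a_k-a_{k-1})=a_j-\sum\pi_ka_k .
\end{equation}
Since $\theta_k$ is monotone, \eqref{errors} also holds with weights $\theta_k$ and with $4D$ in place of $D$. Define measures on $\T$ by
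\[
\bar\nu=\sum\theta_k\nu_k,\qquad\beta_r=\sum\theta_k\,o_{k,r}\,\nu_k,\qquad\alpha_r=r^{d+1}\sum\theta_kn_k|v_{k,r}|\,dx,
\]
and define $\tilde\beta_r$ using $\tilde o_{k,r}$.

The form $Q_r(\sigma)=(\sigma,\sigma-\phi_r*\sigma)$ satisfies $r^{d+1}\|\phi_r*\sigma\|_2^2\lesssim Q_r(\sigma)\le\|\sigma\|^2$. For any nonnegative quadratic form $Q$,
\begin{equation}\label{convex}
Q(\sigma_k)-Q(\sigma_{k-1})\le2Q(\sigma_k,\ \nu_k-n_k\,dx+f_k).
\end{equation}
For $Q_r$ the term containing $dx$ vanishes. Hence \eqref{errors}--\eqref{abel} give
\begin{equation}\label{global}
Q_r(\sigma_j)+2\beta_r(\T)\le\sum\pi_kQ_r(\sigma_k)+C(T_*r+D).
\end{equation}
Take $T=\infty$. Since $\theta_k\le1$ for every $T$, we obtain for all $k$ and $T$
\begin{equation}\label{crude}
Q_r(\sigma_k)+r^{d+1}\|v_{k,r}\|_2^2+\beta_r(\T)\lesssim nr+D .
\end{equation}

\emph{Step 2. A majorant.}
Set
\[
\vartheta=\frac2{2d+1},\quad\kappa=\frac{c_0}{4d^2},\quad\eps=\frac\kappa6,\quad\zeta=\frac{\eps}{2(d+1)},\quad r_0=h^{1+c_0},\quad\Psi(r,a)=nh\Big(\frac rh\Big)^{\eps}a^\kappa .
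\]
Let $Z\ge1$ be the least number such that
\begin{equation}\label{Z}
r^{d+1}\int_Bv_{k,r}^2\le Z\Psi(r,|B|)\quad\text{for all }k\le K,\ r\ge r_0\text{ and Borel }B\subset\T .
\end{equation}
It is finite, since only finitely many bounded functions are involved. For a parameter $P\ge1$ define, with $\Psi=\Psi(r,a)$,
\[
\Omega(r,a)=T_*ra^\vartheta+PT_*^{1-\vartheta}r^{1-d\vartheta}a^\vartheta+\Big(1+\frac ZP\Big)\Psi+Z\Psi\Big(\frac{Z\Psi}{T^2r^{d+1}a}\Big)^\zeta .
\]
Each term is a multiple of $r^{t}a^{t'}$ with $t\ge\eps/2$, $t'\ge0$ and $t+dt'\le2-\eps/2$.

Let $L\ge4$ be a power of $2$, to be fixed in Step 4. Until then, any dependence on $L$ is displayed. Let $\cA_r$ be the family of nonempty unions of dyadic cubes of side $\min(1,Lr)$ in $\T$. Steps 2--4 prove that, for $r\ge r_0$ and $A\in\cA_r$,
\begin{equation}\label{claim}
\alpha_r(A)+\beta_r(A)+r^{d+1}\int_Av_{j,r}^2\lesssim\Omega(r,|A|),
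\end{equation}
uniformly in $j$, $T$ and $P$.

Let $X_\alpha$ and $X_\beta$ be the suprema of $\alpha_r(A)/\Omega(r,|A|)$ and $\beta_r(A)/\Omega(r,|A|)$ over these $r$ and $A$. They are finite: for $r\ge1$ we have $\cA_r=\{\T\}$ and $\alpha_r=0$, while $\beta_r(\T)$ is bounded and $\Omega$ increases with $r$.

Fix $r\ge r_0$ and $A\in\cA_r$. Write $R=Lr$, $a=|A|$ and $\Omega=\Omega(r,a)$. Since $a\ge r_0^d$, we have $\Omega\ge\Psi\ge D=nr_0$. Let $W(x)=(1+|x|)^{-d-1}$ and $\omega=W_R*1_A$. The weight $\omega$ is bounded by a combination, with bounded total coefficient, of indicators of translates of $A$ that lie in $\cA_r$. Each translate is contained in a member of $\cA_\rho$ of measure at most $a\max(1,\rho/r)^d$. Thus, with $\Theta(t)=\max(t^{\eps/2},t^{2-\eps/2})$,
\begin{equation}\label{cover}
\alpha_\rho(\omega)\lesssim X_\alpha\Theta(\rho/r)\Omega\quad(\rho\ge r_0),\qquad
\tilde\beta_\rho(\omega)\lesssim\{X_\beta\Theta(\rho/r)+1\}\Omega\quad(\text{all }\rho).
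\end{equation}
Scales below $r_0$ are handled here by \eqref{crude}.

Next put $S_\rho=\sum\pi_k\rho^{d+1}\int\omega v_{k,\rho}^2$. For $\rho\le r$ and $0<\gamma<1$,
\begin{equation}\label{res}
S_\rho\lesssim(\gamma X_\alpha+\gamma^{-2\zeta})\Omega .
\end{equation}
For $\rho<r_0$ this follows from \eqref{crude}. Otherwise, the region $|v_{k,\rho}|\le\gamma T$ contributes at most $\gamma\alpha_\rho(\omega)$. If $B$ is the part of a translate of $A$ on which $|v_{k,\rho}|>\gamma T$, then
\[
\gamma^2T^2\rho^{d+1}|B|\le\rho^{d+1}\int_Bv_{k,\rho}^2\le Z\Psi(\rho,|B|).
\]
So the middle expression is at most $\gamma^{-2\zeta}$ times the last term of $\Omega(\rho,|B|)$. Since $\Omega(\rho,|B|)\le\Omega$, this proves \eqref{res}.

Finally,
\begin{equation}\label{mass}
r\bar\nu(\omega)\lesssim\Omega .
\end{equation}
Indeed, by \eqref{abel}, the function $w=\phi_r*\bar\nu$ equals $\sum\theta_kn_k+w'$, where
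\[
w'=v_{j,r}-\sum\pi_kv_{k,r}-\phi_r*\sum\theta_kf_k,\qquad r^{d+1}\int_Aw'^2\lesssim Z\Psi .
\]
Pointwise, $w\le2T_*+\min(w,Pr^{-d})+4r^dw'^2/P$. Also $\int_\T w\le T_*$, and $\phi_r*1_A\gtrsim1$ on $A$. Hence
\[
r\bar\nu(A)\lesssim r\int_Aw\lesssim T_*ra+\min(T_*r,Pr^{1-d}a)+Z\Psi/P\lesssim\Omega .
\]
Summing over translates proves \eqref{mass}.

\emph{Step 3. A local energy inequality.}
Define a kernel $J$ on $\R^d$ by
\[
\hat J(\xi)=c_d|\xi|^{-d-1}\{\hat\phi(r\xi/L)-\hat\phi(r\xi)\}\ge0 .
\]
This transform is supported in $|\xi|\le L/r$, is $O(r^2|\xi|^{1-d})$, and has integral $O(r)$. With $\eta=\phi((\cdot-x_0)/R)$, put
\[
q_{x_0}(\sigma)=\int\hat J\,|\widehat{\eta\sigma}|^2\,d\xi,\qquad Q(\sigma)=R^{-d}\int_Aq_{x_0}(\sigma)\,dx_0 .
\]

Suppose that $\rho\le R$, that $\psi$ has spectrum in $|\xi|\le1/(2\rho)$, and that $|\psi|\le\eta$. Then $\psi=\phi_\rho*\tilde\phi_\rho*\psi$ for a fixed Schwartz function $\tilde\phi$, so
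\begin{equation}\label{repr}
|\langle\sigma,\psi\rangle|\lesssim\int_{\R^d}|\phi_\rho*\sigma|(x)\,W\Big(\frac{x-x_0}R\Big)dx .
\end{equation}
Take $\psi=\eta e^{-2\pi i\xi\cdot x}$ with $|\xi|\le L/r$, and $\rho=\rho_1:=r/(4L)$. By Cauchy--Schwarz,
\begin{equation}\label{Qup}
Q(\sigma)\le C_L\,\rho_1^{d+1}\int\omega\,(\phi_{\rho_1}*\sigma)^2\le C_L'\|\sigma\|^2\qquad(\sigma\in H).
\end{equation}
Next, $q_{x_0}(\sigma,dx)=\langle\sigma,\eta\,(J*\eta)\rangle$ and $|J*\eta|\le\int\hat J|\hat\eta|\lesssim r^2R^{d-1}$. So \eqref{repr} with $\rho=R/4$ gives
\begin{equation}\label{back}
\sum\theta_kn_k|Q(\sigma_k,dx)|\lesssim L^{-2}\alpha_{R/4}(\omega).
\end{equation}

It remains to evaluate the form against $\nu_k$. Put $\varpi(t)=\min(1,t^{-2})\min(1,t/L)$. We claim that, for $y\in\R^d$,
\begin{equation}\label{comm}
\big|q_{x_0}(\sigma_k,\delta_y)-\eta(y)^2(\phi_{r/L}-\phi_r)*u_k(y)\big|\lesssim W\Big(\frac{y-x_0}R\Big)\sum_\rho\varpi(\rho/r)\,\tilde o_{k,\rho}(y).
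\end{equation}
By scaling and translation, take $r=1$ and $x_0=0$. With $\eta_y=\eta(y+\cdot)$,
\[
q_{0}(\sigma_k,\delta_y)=\eta(y)\int u_k(y+x)\,\Lambda(\eta_yJ)(x)\,dx .
\]
The Fourier transform of $\Lambda(\eta_yJ)-\eta(y)(\phi_{1/L}-\phi)$ is
\[
\mathfrak m(\xi)=c_d^{-1}|\xi|^{d+1}\int\hat\eta_y(\xi')\{\hat J(\xi-\xi')-\hat J(\xi)\}\,d\xi' .
\]
For derivatives of order $i\le d+3$ and $\xi\ne0$, it satisfies
\[
|\nabla^i\mathfrak m(\xi)|\lesssim(1+|y|/L)^i\,|\xi|^{-i}\,\varpi(1/|\xi|).
\]
For $|\xi|\ge2/L$ this follows from the mean value theorem, because $\hat\eta_y$ has bounded $L^1$ norm and support in $|\xi'|\le1/L$, and $|\nabla^i\hat J|\lesssim|\xi|^{-d-1-i}\min(1,|\xi|^2)$. For $|\xi|<2/L$, estimate the two terms separately, using
\[
|\nabla^i(\hat\eta_y*\hat J)(\xi)|\le\|\nabla^i\hat\eta_y\|_\infty\int_{|\xi'|\le3/L}\hat J\lesssim L^{d-1+i}(1+|y|/L)^i .
\]
Now split $\mathfrak m$ smoothly into dyadic pieces $|\xi|\asymp1/\rho$. The inverse transform of each piece has integral zero. By integration by parts, it is bounded by
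\[
C(1+|y|/L)^{d+3}\,\varpi(\rho)\,\rho^{-d}(1+|x|/\rho)^{-d-3}.
\]
Subtracting $u_k(y)$ from $u_k(y+x)$ and using the decay of $\eta(y)$ proves \eqref{comm}.

By \eqref{minp},
\[
(\phi_{r/L}-\phi_r)*u_k\le-o_{k,r}+o_{k,r/L}+Cr+2e_k .
\]
Integration over $x_0$ turns the weight $\eta(y)^2$ into $(\phi^2)_R*1_A$, which is $\gtrsim1_A$ and $\lesssim\omega$. Sum \eqref{convex} with weights $\theta_k$, use \eqref{errors}, \eqref{abel} and \eqref{Qup}--\eqref{comm}, and discard $Q(\sigma_j)\ge0$. The result is
\[
\beta_r(A)\lesssim r\bar\nu(\omega)+\tilde\beta_{r/L}(\omega)+\sum_\rho\varpi(\rho/r)\tilde\beta_\rho(\omega)+L^{-2}\alpha_{R/4}(\omega)+C_L(S_{\rho_1}+D).
\]
Over dyadic $t$, we have $\sum\varpi(t)\lesssim1$ and $\sum\varpi(t)\Theta(t)\lesssim L^{-\eps/2}$. Therefore \eqref{cover}--\eqref{mass} give
\begin{equation}\label{Xb}
X_\beta\le CL^{-\eps/2}(X_\alpha+X_\beta)+C_L(\gamma X_\alpha+\gamma^{-2\zeta}).
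\end{equation}

\emph{Step 4. The density error.}
Write $v_k=v_{k,r}$ and $\omega_0=\phi_R*1_A$, so that $1_A\lesssim\omega_0\lesssim\omega$. The function $\Lambda\phi$ has integral zero and is $O((1+|z|)^{-2d-1})$, and $2d+1\ge d+3$. Hence
\[
r^{d+1}|v_k(x)|=\Big|\int u_k(x+rz)\Lambda\phi(z)\,dz\Big|\lesssim(1+|x-y|/r)^{d+3}\,\tilde o_{k,r}(y)
\]
for all $x,y$. It follows that
\begin{equation}\label{ins}
r^{d+1}\sum\theta_k\int\omega_0|v_k|\,(\phi_r*\nu_k)\lesssim\tilde\beta_r(\omega).
\end{equation}
Convexity gives
\begin{equation}\label{plus}
(v_k)_+^2-(v_{k-1})_+^2\le2(v_k)_+\,(\phi_r*\nu_k-n_k+\phi_r*f_k).
\end{equation}
Multiply by $\theta_kr^{d+1}\omega_0$, integrate and sum. The map $\sigma\mapsto r^s\phi_r*\sigma$ is uniformly bounded from $H$ to $L^2$, so \eqref{errors} bounds the terms containing $f_k$. We get
\[
r^{d+1}\sum\theta_kn_k\int\omega_0(v_k)_+\lesssim\tilde\beta_r(\omega)+S_r+D .
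\]
Since $|v|=2v_+-v$ and $\int\omega_0v_k=\int(\phi_r*1_A)\,v_{k,R}$, this implies
\[
\alpha_r(A)\lesssim\tilde\beta_r(\omega)+S_r+D+L^{-d-1}\alpha_R(\omega).
\]
Consequently
\begin{equation}\label{Xa}
X_\alpha\le CX_\beta+C(L^{-1}+\gamma)X_\alpha+C\gamma^{-2\zeta}.
\end{equation}
Choose first $L$ large and then $\gamma$ small. Then \eqref{Xb} and \eqref{Xa} give $X_\alpha+X_\beta\lesssim1$. Inequality \eqref{plus} also holds without the positive parts. Summing that version gives
\[
r^{d+1}\int_Av_j^2\lesssim\tilde\beta_r(\omega)+\alpha_r(\omega)+S_r+D\lesssim\Omega .
\]
This proves \eqref{claim}.

\emph{Step 5. The constant $Z$ is bounded.}
Given $r$ and $A$, choose $T^2=PZ\Psi/(r^{d+1}a)$. The last term of $\Omega$ is then $P^{-\zeta}Z\Psi$. If $r\le h$, the first two terms are $O(P\Psi)$, because $T_*\le n$ and $nh^d\ge1$.

If $r>h$, use $T_*\le T^{2/(d+1)}n^{(d-1)/(d+1)}$, $nh^d\ge1$ and $\vartheta-1/(d+1)\ge\kappa$. These give
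\[
T_*ra^\vartheta\le(PZ)^{1/(d+1)}\Psi .
\]
For the second term, use
\begin{equation}\label{second}
T_*^{1-\vartheta}r^{1-d\vartheta}\le T_*r+r^{1-d}\le T_*r+nh\qquad(r\ge h).
\end{equation}
In both cases, \eqref{claim} gives $r^{d+1}\int_Av_{j,r}^2\lesssim Z'\Psi(r,|A|)$, where
\[
Z'=P(PZ)^{1/(d+1)}+(P^{-1}+P^{-\zeta})Z .
\]

We extend this to Borel sets. The function $v_{j,r}$ is reproduced by convolution with a Schwartz function at scale $r$. Let $v^*$ equal, on each dyadic cube of side $\min(1,Lr)$, the maximum of $v_{j,r}^2$ on that cube. Then
\[
r^{d+1}\int_Av^*\lesssim r^{d+1}\int\omega v_{j,r}^2\lesssim Z'\Psi(r,|A|).
\]
The function $a\mapsto\sup_{|B|=a}\int_Bv^*$ is linear between consecutive multiples of the cube volume, and $a^\kappa$ is concave. So the same bound holds for every Borel set and every $j$. By the definition of $Z$, we have $Z\lesssim Z'$. Taking $P$ to be a large constant gives $Z\lesssim1$.

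\emph{Step 6. Summing the scales.}
Let $r\ge4h$, and take $P=1$ and $T=n(h/r)^{7/6}$. Comparing Fourier multipliers gives
\[
Q_r(\sigma_k)-Q_{r/2}(\sigma_k)\lesssim\sum_{\rho\ge r/4}(r/\rho)^2\rho^{d+1}\|v_{k,\rho}\|_2^2 .
\]
Fix $\rho\ge r/4$ and put $x=\rho/h\ge1$. Since $d+1-\eps\ge7/3$, \eqref{claim} and \eqref{second} give $\alpha_\rho(\T)\lesssim T\rho+nhx^\eps$.

Let $t=nx^{-4/3}$. By \eqref{Z} and Chebyshev's inequality, the set $\{|v_{k,\rho}|>t\}$ has measure $\lesssim x^{\eps+8/3-d-1}\le x^{-1/4}$. Applying \eqref{Z} to this set yields
\[
\sum\pi_k\rho^{d+1}\|v_{k,\rho}\|_2^2\le\frac tT\,\alpha_\rho(\T)+Cnhx^{\eps-\kappa/4}\lesssim nhx^{-\eps/2}.
\]
Now \eqref{global} gives
\[
\max_jQ_r(\sigma_j)\le\max_jQ_{r/2}(\sigma_j)+Cnh(h/r)^{\eps/2}+CD .
\]
Start from \eqref{crude} at the dyadic scale in $[2h,4h)$, and iterate until $r\ge1$, where $Q_r=\|\cdot\|^2$. Since $D\log(2/h)\lesssim nh$, the proposition follows. \qed

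\subsection*{Proof of Theorem \ref{thm1}}

We return to the notation of the proof of Theorem \ref{thm2}. A block is a nonempty set $I=(j,k]$ of consecutive stages. Write $N_I=\sum_{i\in I}n_i$ and $\sigma_I=\sigma_k-\sigma_j$, and use the same convention for other sequences. The next lemma shows that the errors of the cut accumulate only logarithmically in $K$.

\begin{lemma}\label{lem2}
Let $e(I,j)$ be additive in the block $I$, with $e(I,0)=0$ and
\[
|e(I,j')-e(I,j)|\le B\,(N_IN_{(j,j']})^{1/2}\qquad(0\le j<j'\le K).
\]
Then $|\sum_{k\le j}e(\{k\},k)|\lesssim Bn\cL$ for every $j$.
\end{lemma}

\noindent\textbf{Proof.}
Put $R(I)=\sum_{k\in I}e(\{k\},k)-e(I,\max I)$, which vanishes on singletons. If $I$ is split into consecutive halves $I'$ and $I''$, then
\[
|R(I)-R(I')-R(I'')|=|e(I',\max I')-e(I',\max I'')|\le BN_I .
\]
There are $O(\cL)$ levels of halving, since $K\le n/m$, and each contributes at most $Bn$. Finally, $|e((0,j],j)|\le Bn$. \qed

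\medskip
Assume $1\le q<5/4$, as we may, and put
\[
\delta=\ell^{1/4},\qquad M_I=(N_I\ell)^{1/2}\cL,\qquad D_1=n\ell\delta\cL^3 .
\]
Theorem \ref{thm2} gives $\|\sigma_K\|_\X^2\lesssim n\ell$. So we may also assume that $m$ is large and that $\delta\cL^3\le1$. By \eqref{last} and $N_I\ge m$,
\begin{equation}\label{M}
\|\sigma_I\|_\X\lesssim M_I,\qquad\int_\X g_k\lesssim\delta^4\cL,\qquad\delta^{2-2d}\cL\le M_I\le N_I\delta^{2d+2}\cL .
\end{equation}

\emph{Step 1. Cutting off the boundary layer.}
Let $\mathrm d(x)=\dist(x,\X^c)$. Choose smooth functions $0\le\chi_1,\chi\le1$ whose derivatives of order $i$ are $O(\delta^{-i})$, with
\[
\chi_1=0\text{ on }\{\mathrm d\le\delta\},\quad\chi_1=1\text{ on }\{\mathrm d\ge2\delta\},\quad\chi=0\text{ on }\{\mathrm d\le3\delta\},\quad\chi=1\text{ on }\{\mathrm d\ge4\delta\}.
\]
Put $\psi=1-\chi^2$. By convexity, the $t$-neighbourhood of $\partial\X$ has volume $O(t)$.

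Define $|w|_t^2=\sum_\xi(\delta^{-1}+|\xi|)^{2t}|\hat w(\xi)|^2$. For any cutoff $\varphi$ with the above derivative bounds,
\begin{equation}\label{psido}
|\varphi w|_{\pm s}\lesssim|w|_{\pm s},\qquad\big|[\Lambda,\varphi]w\big|_{-s}+\big\|[\Lambda^{1/2},\varphi]w\big\|_2\lesssim\delta^{-1}|w|_{s-1}.
\end{equation}
After dilation by $1/\delta$, these are the standard Sobolev bounds for a smooth multiplier and for its commutator with a pseudodifferential operator \citep[Chapter VI]{Stein1993}. The nonsmooth part of each symbol, near $\xi=0$, is bounded on $L^2$ and obeys the same estimates.

Call $w$ \emph{$M$-oscillating} if $[w]+\delta^{-2s}\|w\|_2\lesssim M$. By interpolation, such a function satisfies
\begin{equation}\label{osc}
|w|_s\lesssim M,\qquad\delta^{-1}|w|_{s-1}+\|w\|_1\lesssim\delta M .
\end{equation}
Multiplication by a cutoff preserves this property.

Let $\bar b_k$ be a mollification of $b_k$ at scale $\delta$. Then $b_k-\bar b_k$ is $O(\delta)$ and $2$-Lipschitz, and $[\bar b_I]\lesssim\delta^{1-s}\le\delta M_I$. Define
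\[
y_k=U_k-\bar b_k=g_k+(b_k-\bar b_k),\qquad z_k=\chi_1y_k,\qquad\tilde\sigma_k=\Lambda(\chi y_k)=\Lambda(\chi z_k).
\]
Since $\|b_I\|_\infty\le\|U_I\|_\infty+C$, we have $[y_I]+\|y_I\|_\infty\lesssim M_I$.

We check that $z_I$ is $M_I$-oscillating. Let $\Pi$ be convolution with a smooth kernel of radius $\delta^2$, integral one, and vanishing moments of orders $1,\dots,d$. Then
\[
z_I=\chi_1\{(y_I-\Pi y_I)+\Pi(1_\X y_I)\}.
\]
The function $y_I-\Pi y_I$ is $M_I$-oscillating by Plancherel's theorem. By \eqref{M}, the function $\Pi(1_\X y_I)$ has $L^2$ norm
\[
\lesssim\delta^{-d}\delta^4\cL+\delta\lesssim\delta^{3-d}\cL\le\delta^{2s}M_I,
\]
and its seminorm is at most $C\delta^{-2s}$ times this bound.

\emph{Step 2. Comparing $\tilde\sigma$ with $\sigma$.}
We have $\sigma_I=\Lambda z_I+\Lambda\bar b_I+\varrho_I$, where
\[
\varrho_I=\Lambda\big((1-\chi_1)y_I\big)+\Lambda(G-\Gamma)*\sigma_I .
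\]
Therefore
\begin{equation}\label{split}
\tilde\sigma_I=\chi\sigma_I+t_I-\chi\varrho_I,\qquad t_I=[\Lambda,\chi]z_I-\chi\Lambda\bar b_I .
\end{equation}
The off-diagonal kernel of $\Lambda$ gives $|\varrho_I|\lesssim M_I\,\mathrm d^{-d-1}$ on the support of $\chi$. Together with \eqref{psido} and \eqref{osc}, this yields
\begin{equation}\label{small}
|t_I|_{-s}\lesssim\delta M_I,\qquad\|\chi\varrho_I\|_\infty\lesssim\delta^{-d-1}M_I,\qquad\|\chi\varrho_I\|_1\lesssim\delta^{-d}M_I .
\end{equation}
For a second block $I'$, split $y_{I'}$ into $g_{I'}$ and a term that is $O(\delta)$. By \eqref{M} and $d\ge2$,
\[
|\langle\chi\varrho_I,\chi y_{I'}\rangle|\lesssim M_I(\delta^{3-d}\cL+\delta^{1-d})\lesssim\delta M_IM_{I'} .
\]
Pairing \eqref{split} with $\chi y_{I'}$ therefore gives
\begin{equation}\label{inner}
(\tilde\sigma_I,\tilde\sigma_{I'})=\langle\sigma_I,\chi^2y_{I'}\rangle+O(\delta M_IM_{I'}).
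\end{equation}
Define the symmetric form
\[
\mathcal B(I,I')=\langle\sigma_I,U_{I'}\rangle-(\tilde\sigma_I,\tilde\sigma_{I'}),\qquad\text{so that}\quad\mathcal B(I,I)=\|\sigma_I\|_\X^2-\|\tilde\sigma_I\|^2 .
\]
It measures the energy of the boundary layer. Since $|\langle\sigma_I,\bar b_{I'}\rangle|\lesssim\delta M_IM_{I'}$,
\begin{equation}\label{B1}
\mathcal B(I,I')=\langle\sigma_I,\psi y_{I'}\rangle+O(\delta M_IM_{I'}).
\end{equation}

We also need an approximate positivity of $\mathcal B$. If $w$ is $M_I$-oscillating and supported in $B(0,1/8)$, then
\begin{equation}\label{B2}
2\langle\sigma_I,\psi w\rangle\le\mathcal B(I,I)+[w]^2+C\delta M_I^2 .
\end{equation}
To see this, put $w_1=\chi^2z_I+\psi w$. By \eqref{dual} and \eqref{osc},
\[
2\langle\sigma_I,w_1\rangle\le\|\sigma_I\|_\X^2+[w_1]^2+C\delta M_I^2 .
\]
By \eqref{psido}, the identity $\chi^2+\psi=1$ and convexity of the square,
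\[
[w_1]^2\le\int\chi^2(\Lambda^{1/2}z_I)^2+\int\psi(\Lambda^{1/2}w)^2+C\delta M_I^2\le\|\tilde\sigma_I\|^2+[w]^2+C'\delta M_I^2 .
\]
Subtracting twice \eqref{inner}, with $I'=I$, proves \eqref{B2}.

\emph{Step 3. The energy of the boundary layer.}
Multiply $b_k-\bar b_k$ by a $1/\delta$-Lipschitz cutoff that equals $1$ within $4\delta$ of $\partial\X$ and $0$ beyond $5\delta$. The product is $O(\delta)$, is $O(1)$-Lipschitz, and has support of volume $O(\delta)$. Let $w_k$ be its mollification at scale $\ell$. Then $w_k$ is $M_{\{k\}}$-oscillating, and $[w_k]^2\lesssim\ell^{1-d}\delta\le\delta M_{\{k\}}^2$.

On $\X$ we have $\psi y_k=\psi g_k+\psi w_k+O(\ell\psi)$. Moreover, by \eqref{M},
\[
\langle\nu_k+n_kF,\psi\rangle=2n_k\langle F,\psi\rangle+\langle\Delta_k,\psi\rangle\lesssim n_k\delta+\delta^{-s}M_{\{k\}}\lesssim n_k\delta\cL .
\]
Since $g_k$ vanishes on the $k$th slice, \eqref{B2} gives
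\begin{equation}\label{step}
2\langle\Delta_k,\psi y_k\rangle-\mathcal B(\{k\},\{k\})\le-2n_k\int\psi g_k\,dF+C\delta M_{\{k\}}^2 .
\end{equation}
By symmetry of $\mathcal B$,
\[
\mathcal B((0,K],(0,K])=\sum_k\big\{2\mathcal B(\{k\},(0,k])-\mathcal B(\{k\},\{k\})\big\}.
\]
Apply Lemma \ref{lem2} to $e(I,j)=\mathcal B(I,(0,j])-\langle\sigma_I,\psi y_j\rangle$. By \eqref{B1} we may take $B=C\delta\ell\cL^2$. Together with \eqref{step}, this gives
\[
\mathcal B((0,K],(0,K])+2\sum_kn_k\int\psi g_k\,dF\le CD_1 .
\]
The first term is at least $-CD_1$, by \eqref{B2} with $w=0$. Hence
\begin{equation}\label{layer}
\|\sigma_K\|_\X^2\le\|\tilde\sigma_K\|^2+CD_1,\qquad\sum_kn_k\int\psi g_k\,dF\lesssim D_1 .
\end{equation}

\emph{Step 4. The energy of the interior.}
We verify the hypotheses of Proposition \ref{prop1} for $\tilde\sigma_k$. Let $f_k$ be the part of $t_{\{k\}}$ with frequencies $|\xi|>1/\delta$, and put $f_k'=t_{\{k\}}-f_k-\chi\varrho_{\{k\}}$. By \eqref{small}, Cauchy--Schwarz and \eqref{M},
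\[
\Big\|\sum_{k\in I}f_k\Big\|\lesssim\delta M_I,\qquad\|f_k'\|_\infty\lesssim\delta^{-d-1}M_{\{k\}}\le n_k\delta^{d+1}\cL\le n_k\delta .
\]
Define the nonnegative measure
\[
\tilde\nu_k=\chi\nu_k+\Big\{\frac{n_k}{|\X|}(1-\chi)+f_k'+\|f_k'\|_\infty\Big\}dx,\qquad\tilde n_k=\frac{n_k}{|\X|}+\|f_k'\|_\infty .
\]
Then \eqref{split} reads $\tilde\sigma_k-\tilde\sigma_{k-1}=\tilde\nu_k-\tilde n_k\,dx+f_k$. Taking means shows that $\tilde\nu_k$ has mass $\tilde n_k$. The total $\tilde n=\sum\tilde n_k$ satisfies $n\le\tilde n\lesssim n$.

Up to a constant, $G*\tilde\sigma_k=\chi g_k+\chi(b_k-\bar b_k)$. The first summand is nonnegative, and the second is $C_0$-Lipschitz for a constant $C_0$. So $e_k\le\chi g_k$, which vanishes on the $k$th slice. By \eqref{M} and \eqref{layer},
\[
\sum_k\int e_k\,d\tilde\nu_k\lesssim\sum_kn_k\int\psi g_k\,dF+n\delta\ell\cL\lesssim D_1 .
\]
The second quantity in \eqref{errors} is $O(\delta^2n\ell\cL^2)=O(D_1)$. For the third, apply Lemma \ref{lem2} to $e(I,j)=(\sum_{k\in I}f_k,\Phi(\tilde\sigma_j))$. Since $\|\tilde\sigma_I\|\lesssim M_I$, it is also $O(D_1)$.

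Proposition \ref{prop1} thus applies with
\[
1+c_0=\frac5{4q},\qquad h=\max\big\{\tilde n^{-1/d},\ (CD_1/\tilde n)^{1/(1+c_0)}\big\},
\]
and $h\le1$ for large $m$. Combining it with \eqref{layer}, and recalling that $D_1=n\ell^{5/4}\cL^3$, we obtain
\[
n^2E(F,F_{\cP_n})=\|\sigma_K\|_\X^2\lesssim nh+D_1\lesssim n^{1-1/d}+n\ell^{q}\cL^3 .
\]
This is the first assertion. If $m\ge n^a$ with $a>4/5$, choose $q\in(1/a,5/4)$. Then $\ell^q\cL^3\lesssim n^{-1/d}$, and the lower bound is Lemma \ref{lem1}. \qed

\subsection*{Proof of Theorem \ref{thm3}}

Let $V(x)=\int|x-y|\,dF(y)$ and $f=V-x\cdot\nabla V$. Since $F$ has a bounded density and $d\ge2$, the Hessian of $V$ is bounded and $V\in H^{d+1}_{\rm loc}$. Hence $f\in H^s_{\rm loc}$, and \eqref{dual} gives $|\langle\tau,f\rangle|\lesssim\|\tau\|_\X$. Symmetrization gives $2\int f\,dF=\int V\,dF$.

For a probability measure $\nu$ on $\X$, let $\nu^t$ be its image under $x\mapsto(1-t)x$, where $0\le t\le1$. It is supported in $\X$ by convexity. We have
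\[
E(F,\nu^t)=2\int V((1-t)x)\,d\nu-(1-t)\iint|x-y|\,d\nu\,d\nu-\int V\,dF .
\]
Therefore, uniformly in $\nu$,
\begin{equation}\label{virial}
E(F,\nu^t)=E(F,\nu)+t\big\{2\langle\nu-F,f\rangle-E(F,\nu)\big\}+O(t^2).
\end{equation}

$(i)$ Shrink all slices together. Stationarity, \eqref{virial} and Lemma \ref{lem1} give
\[
c(1-\lambda)m^{-1-1/d}\le E^\lambda\le2\langle F_{\cP_n}-F,f\rangle\lesssim E(F,F_{\cP_n})^{1/2}.
\]

$(ii)$ Let $\tau_k=F_{\cP_{n_k}}-F$, let $\bar\tau_k$ be the mean of $\tau_1,\dots,\tau_k$, and set $\bar\tau_0=0$. With the stated $\lambda_k$, the $k$th slice minimizes $\|\tau_k\|_\X^2+2\langle\tau_k,\Gamma*\bar\tau_{k-1}\rangle$. Comparing it with its shrunken copy gives, for $0<t\le1$,
\[
cm^{-1-1/d}\le\|\tau_k\|_\X^2\le2\langle\tau_k,f\rangle+Ct+Ct^{-1}\|\bar\tau_{k-1}\|_\X .
\]
If $F_{\cP_n}$ converged in distribution to $F$, then $\|\bar\tau_K\|_\X\to0$. Averaging over $k\le K$ and letting $K\to\infty$ would give $cm^{-1-1/d}\le Ct$ for every $t\in(0,1]$, a contradiction. \qed

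\end{document}
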